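# Critical Behavior One Measurement at a Time: A Universal Scaling Limit for the Phase Transition in Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When random linear measurements of a sparse vector in $\mathbb R^N$ arrive one by one, Basis Pursuit and the Elastic Net become exact at a sample-dependent time $M^*$. We find the joint limit law of the reconstruction errors at the times $M^*+k$, for all fixed integers $k$, without noise and with noise of critical size. The rescaled error solves an explicit random equation built from a $\chi_1^2$ renewal process and a Poisson process. The limit is the same for Gaussian matrices and for bounded iid entries, under one restriction on the signal for Basis Pursuit. For a Bernoulli–Gaussian signal, the last nonzero mean squared error is of order $N^{-2}$ and is not self-averaging. Mean-field critical exponents appear as asymptotes of the limit law. The proof makes the zero-temperature cavity method rigorous at the critical point, without smoothness or strong convexity.

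## 1 Introduction

A sparse vector can be reconstructed from an underdetermined linear system by minimizing a convex penalty. Two standard choices are Basis Pursuit [3] and the Elastic Net [4]. With $M$ random measurements of $N$ unknowns, reconstruction becomes exact when $M/N$ passes a critical value $\alpha_c$ [5].

The location of this transition is well understood. It is the same for many matrix ensembles [6, 7, 8]. For Gaussian matrices, the number of measurements needed fluctuates on the scale $\sqrt N$ [9] and obeys a central limit theorem [10]. The limiting error at a fixed ratio $M/N$ is also known [11, 12, 13], as is the divergence of the noise sensitivity when $M/N\downarrow\alpha_c$ [14, 15].

Ramezanali, Mitra and Sengupta [1] asked a different question: what is universal *at* the transition, in the sense of critical phenomena? They expanded the mean-field equations near $\alpha_c$ and obtained exponents governed by the density of small signal entries. Such an expansion takes $N\to\infty$ first, so it cannot describe how a given instance passes through its critical point.

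We describe that passage. Measurements arrive sequentially, as in [16]. Following an idea from disordered systems [17], we center each sample at its own critical point $M^*$. The critical region then contains only a bounded number of measurements, and we identify the full scaling limit in it. The result is analogous to universality of the least singular value of a square matrix [18], although the law and the proof are different. To our knowledge, no limit law at this resolution was known, even for Gaussian matrices.

Our method is the two-step cavity argument of [1, 2]. Rigorous leave-one-out analyses such as [19] use a Taylor expansion and strong convexity. Here the critical problem is a linear program, whose response to a field is a staircase [2]. Moreover, the expansion is needed at a random time. We avoid expanding altogether. We show that the response to a new row or column is an almost deterministic monotone map. Exchangeability gives the law of its output, and a monotone map on the line is determined by the laws of its input and output.

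## 2 Notation and Paper Outline

Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $Z$ denotes a standard normal variable, and $\eta(t;\tau)=\operatorname{sgn}(t)(|t|-\tau)_+$ is soft thresholding. Positive constants $C,c_0$ do not depend on $N$. Empirical laws converge in the quadratic Wasserstein distance.

Section 3 gives the model and the cavity proposition. Section 4 states and proves the scaling limit, and Section 5 derives critical exponents from it. Section 6 summarizes. The appendices prove the two statements of Section 3.

## 3 Problem Formulation and Methods

Let $X_{ia}$, $i\ge1$, $a\ge0$, be iid sub-Gaussian variables with mean $0$ and variance $1$. We assume the convex Poincaré inequality
$$\operatorname{Var}f(X)\le C\,\mathbb E f'(X)^2\quad\text{for all smooth convex }f.\tag{1}$$
It holds for the Gaussian law and for every bounded law, including random signs. Put $H_{ia}=X_{ia}/\sqrt N$, and let $\mathbf H_M$ consist of rows $1,\dots,M$ and columns $1,\dots,N$. The noise is $\zeta_i=\sigma_\zeta X_{i0}$.

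The signal $\mathbf x_0$ is independent of the array and has iid entries with law $p_0=\rho\pi+(1-\rho)\delta_0$, where $0<\rho<1$. The density $\pi$ has all moments finite, and
$$\pi(x)\sim F|x|^\gamma\quad(x\to0),\qquad F>0,\ \gamma>-1 .$$
The penalty is $V(\mathbf x)=\sum_aU(x_a)$ with $U(x)=|x|+\frac g2x^2$. The case $g=0$ is Basis Pursuit, and $g>0$ is the Elastic Net. Let
$$\hat{\mathbf x}_M\in\operatorname{argmin}\{V(\mathbf x):\mathbf H_M\mathbf x=\mathbf H_M\mathbf x_0+\boldsymbol\zeta\},\qquad \mathrm{MSE}(M)=\frac{\|\hat{\mathbf x}_M-\mathbf x_0\|^2}N .\tag{2}$$
Any minimizer may be used. Define $M^*$ as the least $M$ for which $\mathbf x_0$ is the only minimizer when $\boldsymbol\zeta=0$.

The critical ratio is the minimum over $t\ge0$ of the strictly convex function
$$A_2(t)=\mathbb E\operatorname{dist}(Z,t\,\partial U(x_0))^2=\rho\big(1+t^2\,\mathbb E_\pi(1+g|x|)^2\big)+(1-\rho)\,\mathbb E(|Z|-t)_+^2 .$$
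We write $\tau>0$ for the minimizer and $\alpha=\alpha_c=A_2(\tau)\in(0,1)$. Let $P$ be $Z$ minus its projection onto $\tau\,\partial U(x_0)$, so that $\mathbb EP^2=\alpha$.

Near the transition, (2) reduces to linear programs of the following kind. Fix $x_*>0$ so small that $\pi(x)\asymp|x|^\gamma$ for $0<|x|\le x_*$ and $\pi$ has mass outside this range. A *system* is a matrix $\mathbf H$ with iid entries as above and $m=\alpha N+o(N)$ rows. Each column carries a convex potential $\varphi_a$ and a coefficient $c_a$, and there are two kinds of column.

- There are $N+O(1)$ *regular* columns. They have iid marks $x_a$, independent of $\mathbf H$, drawn from $p_0$ conditioned to avoid $0<|x|\le\epsilon_N$ for some $\epsilon_N\to0$. For these,
$$I_a=\tau\,\partial U(x_a),\qquad\varphi_a(t)=\max_{w\in I_a}wt,\qquad c_a=-\operatorname{sgn}(x_a)\mathbf 1\{|x_a|>x_*\}.$$
A regular column is *free* if $0<|x_a|\le x_*$.
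- There are $O(1)$ *exceptional* columns, with $c_a=0$. The potential is either $\theta_1t+\theta_2|t-\theta_3|+\theta_4$ with $\theta_2\ge0$, or the constraint $t=\theta_1$. The parameters are deterministic and bounded.

Write $\varphi(\mathbf p)=\sum_a\varphi_a(p_a)$, and $\varphi^{\rm reg}$ for the sum over regular columns. The *energy* of the system is
$$\mathcal E=\min\{\varphi(\mathbf p):\mathbf H\mathbf p=0,\ \mathbf c\cdot\mathbf p=bN\},\qquad b=\tau\,\mathbb E[1+g|x_0|;\,|x_0|>x_*].$$
Let $(\hat{\mathbf p},\hat{\mathbf z})$ be the saddle point of least norm of $\varphi(\mathbf p)-\mathbf z\cdot\mathbf H\mathbf p$ on $\{\mathbf c\cdot\mathbf p=bN\}\times\mathbb R^m$. This choice commutes with permutations of rows and of columns.

**Lemma 1 (Rigidity).** *The following hold with probability $1-O(N^{-3})$. All $o(\cdot)$ terms are deterministic, and a mark is recorded as $(x_a,\operatorname{sgn}x_a,c_a)$.*

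*(a) Suppose $\mathbf p\neq0$, $\|\mathbf H\mathbf p\|=o(\|\mathbf p\|)$ and $\varphi^{\rm reg}(\mathbf p)\le o(\sqrt N\|\mathbf p\|)$. Then the joint empirical law of $\sqrt{\alpha N}\,\mathbf p/\|\mathbf p\|$ and the marks tends to that of $(P,x_0)$. In particular, $\mathbf c\cdot\mathbf p=(b+o(1))\sqrt{N/\alpha}\,\|\mathbf p\|$.*

*(b) Suppose the regular coordinates of $\mathbf H^T\mathbf z$ are within distance $o(\sqrt N)$ of $\prod_aI_a$. Then the empirical law of $\mathbf z$ tends to $\mathcal N(0,1/\alpha)$.*

*(c) Saddle points exist, $\mathcal E=o(N)$, and $\hat{\mathbf p},\hat{\mathbf z}$ satisfy the hypotheses of (a) and (b).*

*(d) If instead $m=\lfloor\alpha'N\rfloor$ with $\alpha'\ne\alpha$ fixed, and no column is exceptional, then $\mathcal E/N$ is bounded away from $0$ and has the sign of $\alpha'-\alpha$.*

Now enlarge a system by fixed numbers of independent rows and exceptional columns. Let $\mathbf h_i$ be a new row restricted to the old columns, and $\mathbf k_a$ a new column restricted to the old rows. Their *cavity fields* are
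$$Z_i=\mathbf h_i\cdot\hat{\mathbf p}/\sqrt\alpha,\qquad Z_a=\mathbf k_a\cdot\hat{\mathbf z}.$$
By Lemma 1, $\|\hat{\mathbf p}\|^2\sim\alpha N$, $\|\hat{\mathbf z}\|^2\sim N$, and all entries of both vectors are $o(\sqrt N)$. Given the old system, the cavity fields are therefore asymptotically iid standard normal.

**Proposition 2 (Single-variable problems at the critical point).** *Let $\mathcal E_m$ be the energy when the first $m$ rows are used. Sums run over an interval $\mathcal M$ of integers of the form $\alpha N+o(N)$.*

*(i) Uniformly in $x\in\mathbb R$ and $L\ge1$,*
$$\sum_m\mathbb P(x\le\mathcal E_m\le x+1)\le C+o(1),\qquad\sum_m\mathbb P(\mathcal E_m<x,\ \mathcal E_{m+1}>x+L)\le CL^{-1/3}+o(1).$$
*The constant $C$ depends neither on the exceptional columns nor on $\epsilon_N$.*

*(ii) Let $\mathcal E_m^+$ be the energy after an enlargement, and write*
$$\mathcal E_m^+-\mathcal E_m=\frac12\sum_iZ_i^2+\sum_a\min_t\Big\{\frac{t^2}2-Z_at+\varphi_a(t)\Big\}+\mathrm{err}_m .$$
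*Then $\sum_m\mathbb P(|\mathcal E_m|\le K,\ |\mathrm{err}_m|>\epsilon)\to0$ for all $K,\epsilon>0$.*

Because the probabilities in (ii) are summed over $m$, the formula can be used at random times.

## 4 Main Result

### 4.1 The scaling limit

Put $\bar\gamma=\gamma$ for Basis Pursuit and $\bar\gamma=\min(\gamma,0)$ for the Elastic Net. Define
$$\ell_N=N^{-1/(1+\bar\gamma)},\qquad\Theta=2\rho F\,\mathbf 1\{\bar\gamma=\gamma\},\qquad\kappa=2\alpha\tau g\,\mathbf 1\{\gamma\ge0\}.$$

**Definition 3.** Let $\dots<W_{-1}<0<W_0<W_1<\dots$ be the stationary renewal process with $\chi_1^2$ spacings. Thus $W_0-W_{-1}$ is $\chi^2_3$, the origin is uniform in this gap, and the other gaps are iid $\chi_1^2$.

Independently, let $(\xi_j)$ be a Poisson process on $(0,\infty)$ with intensity $\Theta\xi^\gamma d\xi$, carrying iid standard normal marks $Z_j$. Set
$$\psi(r,Z)=(Z-\tau)^2-\big(\eta(r+Z;\tau)-r\big)^2,\qquad Y(s)=\sum_j\psi(\xi_j/s,Z_j).$$
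For $\nu\ge0$ and $k\in\mathbb Z$, let $S_k>0$ be the solution of
$$W_k+Y(s)+\kappa s=\frac{\nu^2}{s^2}.\tag{3}$$
If $\nu=0$ and $k\ge0$, put $S_k=0$ instead.

Only the finitely many points with $\xi_j<s(\tau-Z_j)$ contribute to $Y(s)$. Since $\eta(r+Z;\tau)-r$ is the median of $Z-\tau$, $-r$ and $Z+\tau$, the function $Y$ is continuous and nondecreasing. Also $Y(0+)=0$ and $Y(s)+\kappa s\to\infty$. As $W_k$ has a density and is independent of $Y$, the solution of (3) is almost surely unique.

**Theorem 4.** *Let $\sigma_\zeta=\nu\ell_N/\sqrt N$ with $\nu\ge0$ fixed. For Basis Pursuit with non-Gaussian entries, assume $\gamma\le1$. Then, in finite-dimensional distributions as $N\to\infty$,*
$$\Big(\frac{\mathrm{MSE}(M^*+k)}{\ell_N^2}\Big)_{k\in\mathbb Z}\ \Longrightarrow\ \big(\alpha S_k^2\big)_{k\in\mathbb Z}.$$

The law of the matrix entries does not appear in the limit. In (3), $W_k$ comes from the measurements near $M^*$, $Y$ from the smallest nonzero signal entries, and $\kappa s$ from the curvature of the penalty. The rest of this section proves the theorem.

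### 4.2 Reduction to finitely many variables

Use the signal entries as marks. For $s\in\mathbb R$ define the convex function
$$Q_m(s)=\frac{2\tau}{\ell_N}\min\big\{V(\mathbf x_0+\mathbf u)-V(\mathbf x_0):\mathbf H_m\mathbf u=\boldsymbol\zeta,\ \mathbf c\cdot\mathbf u=s\ell_NbN\big\}.$$
For $s>0$, substitute $\mathbf u=s\ell_N\mathbf p$ and put $\xi_a=|x_{0a}|/\ell_N$. Then $Q_m(s)/(2s)$ is the minimum of
$$\sum_a\tau U'(x_{0a};p_a)+2\tau\sum_{x_{0a}\ne0}\big(-\operatorname{sgn}(x_{0a})p_a-\xi_a/s\big)_++\frac{\tau gs\ell_N}2\|\mathbf p\|^2,\tag{4}$$
where $U'(x;p)$ is the directional derivative. The constraints are $\mathbf c\cdot\mathbf p=bN$ and $\mathbf H\mathbf p=0$, with column $0$ included in the latter and its coefficient fixed at $-\nu/s$. We call the terms of the second sum *kinks*.

Fix $L$, and call an entry *small* if $0<\xi_a\le L$. The small $\xi_a$ converge to the Poisson process of Definition 3 on $(0,L]$. Condition on the small entries, and regard the remaining columns among $1,\dots,N$ as regular. We use three energies.

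- $\mathcal E_m$ uses only the regular columns.
- $\mathcal E_m^{\rm lin}$ adds the small columns with potentials $\tau U'(x_{0a})t$.
- $\mathcal E_m^{s,L}$ also includes the kinks of the small columns, and column $0$ fixed at $-\nu/s$.

The second energy locates $M^*$. If $\mathcal E_m^{\rm lin}<0$, then $\mathbf x_0$ is not a minimizer of the noiseless problem. If $\mathcal E_m^{\rm lin}>0$, it is the only one. Indeed, by Lemma 1(a), a nonzero kernel vector with nonpositive directional derivative has $\mathbf c\cdot\mathbf p>0$, and would give $\mathcal E_m^{\rm lin}\le0$.

By Lemma 1(d), we can choose $\mathcal M$ so that, with high probability, $\mathcal E_m$ rises from below $-\sqrt N$ to above $\sqrt N$ on $\mathcal M$. Let $T$ be the first $m\in\mathcal M$ with $\mathcal E_m\ge-K$. By Proposition 2(i), $\mathcal E_T\le-K/2$ with probability at least $1-CK^{-1/3}-o(1)$. We work on this event.

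The rows after $T$, the small columns and column $0$ are independent of the stopped system. Reverse the sign of $Z_a$ when $x_{0a}<0$. For each fixed $j$, Proposition 2(ii) gives
$$2\mathcal E^{\rm lin}_{T+j}=2\mathcal E_T-\sum_{a\text{ small}}(Z_a-\tau)^2+\sum_{i=T+1}^{T+j}Z_i^2+o_{\mathbb P}(1),\tag{5}$$
$$2s\big(\mathcal E^{s,L}_{T+j}-\mathcal E^{\rm lin}_{T+j}\big)=\sum_{a\text{ small}}e(s;\xi_a,Z_a)+\frac{\nu^2}s+2\nu Z_0+o_{\mathbb P}(1),\tag{6}$$
where
$$e(s;\xi,Z)=s(Z-\tau)^2+\min_u\Big\{\frac{u^2}s-2Zu+2\tau(|\xi+u|-\xi)\Big\}.$$
The envelope theorem gives $\partial_se=\psi(\xi/s,Z)$.

Given $\mathcal E_T$ and the column fields, (5) is asymptotically a random walk with $\chi_1^2$ steps, started below $-K$. Let $N\to\infty$ and then $K\to\infty$. By the renewal theorem [20, Ch. XI], the walk seen from its crossing of zero tends to the stationary renewal process, whatever the starting point. Hence
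$$\big(2\mathcal E^{\rm lin}_{M^*+k}\big)_k\Longrightarrow(W_k)_k,\tag{7}$$
independently of the $\xi_a$, $Z_a$ and $Z_0$. For fixed $K$ the difference $M^*-T$ is tight, so (6) holds at the times $M^*+k$ as well.

### 4.3 The remaining kinks

Let $\hat{\mathbf p}$ be the optimizer for $\mathcal E_m^{s,L}$. Call a regular column *active* if its kink in (4) is nonzero at $\hat{\mathbf p}$.

**Lemma 5.** *For all $s,K>0$,*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\sum_m\mathbb P\big(|\mathcal E_m^{s,L}|\le K,\ \text{some column is active}\big)=0 .$$

*Proof.* Outside the exceptional event of Lemma 1, an active column has $L/s<|\hat p_a|\le\sqrt N$. Lemma 1 and Proposition 2(i) give
$$\sum_m\mathbb E\Big[\frac1N\sum_a\hat p_a^2\,\mathbf 1\{L/s<|\hat p_a|\le\sqrt N\};\ |\mathcal E_m^{s,L}|\le K+1\Big]\le C(K+1)\,\mathbb E\big[P^2;|P|\ge L/s\big]+o(1).\tag{8}$$
The first term on the right vanishes as $L\to\infty$.

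*Basis Pursuit.* The system depends on a regular mark only through $\operatorname{sgn}x_a$ and $c_a$. Given these and the matrix, the expected number of active columns is at most
$$\frac CN\sum_{x_a\ne0}|\hat p_a|^{1+\gamma}\,\mathbf 1\{|\hat p_a|>L/s\}.$$
For $\gamma\le1$, apply (8).

For Gaussian entries and any $\gamma$, consider rotations of the regular coordinates with $x_a\neq0$ that fix $\operatorname{sgn}\mathbf x$ and $\mathbf c$. They preserve the energy and the law of the system. So on these coordinates, given the energy, $\hat{\mathbf p}$ is a vector with bounded entries plus a uniformly oriented vector of norm at most $\sqrt N$. Its entries have bounded conditional moments of every order. The last display thus has conditional mean $O(1/L)$, and Proposition 2(i) concludes.

*Elastic Net.* Now the potentials depend on the marks. Suppose $|\mathcal E_m^{s,L}|\le K$ and column $a$ is active, say with $x_a>0$. Then $x_a\le s\ell_N\sqrt N=o(1)$.

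Replace its mark by $x\in(x_a,x_*)$. Let $\mathcal E(x)$ be the new energy and $q(x)$ the new value of $-\hat p_a$. The function $\mathcal E(x)$ is concave with supergradient $-\tau gq(x)$. So $q$ is nondecreasing and $\mathcal E$ decreases. Also $q\le\sqrt N$, since Lemma 1(a) is insensitive to one mark.

For large $L$, the interval on which $\mathcal E(x_a)-\mathcal E(x)\in[\frac12,1]$ lies inside $(x_a,x_*)$. The integral of $2\tau gq$ over it equals $1$, and on it $x\ge1/(2\tau gq(x))$. The indicator of our event is therefore at most
$$2\tau g\int_{L\ell_N}^{x_*}q\;\mathbf 1\Big\{|\mathcal E(x)|\le K+1,\ \frac Ls<q\le\sqrt N,\ x_a<s\ell_Nq,\ x\ge\frac1{2\tau gq}\Big\}\,dx .$$

The functions $\mathcal E(\cdot)$ and $q(\cdot)$ do not depend on $x_a$. Averaging over $x_a$ gives a factor $C(\ell_Nq)^{1+\gamma}$. On the set shown, $dx$ is at most $Cq^{\max(\gamma,0)}$ times the law of a regular mark. The integrand becomes $Cq^{2+\gamma}/N$ if $\gamma\le0$, and $Cq^{2+2\gamma}/N^{1+\gamma}$ if $\gamma>0$. Both are at most $Cq^2/N$. Summing over $a$ and $m$ gives at most a constant times (8). ∎

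### 4.4 Completion of the proof

By (6) and (7), $\mathcal E^{s,L}_{M^*+k}$ is asymptotically tight, uniformly in $L$. By Lemma 5, the omitted kinks vanish at its optimizer with probability close to one when $L$ is large. The last term of (4) equals $\kappa s/4+o(1)$ there. Thus, at $m=M^*+k$,
$$Q_m(s)/(2s)\le\mathcal E_m^{s,L}+\kappa s/4+o(1).$$
Conversely, the kinks are nonnegative, and the minimizer of (4) now satisfies Lemma 1(a). Its squared norm is $\alpha N+o(N)$, which gives the matching lower bound.

Letting $L\to\infty$, we obtain, jointly for finitely many $k$ and $s>0$,
$$Q_{M^*+k}(s)\Longrightarrow sW_k+\sum_je(s;\xi_j,Z_j)+\frac{\kappa s^2}2+\frac{\nu^2}s+2\nu Z_0 .$$
The limit is convex, and its derivative vanishes exactly when (3) holds.

If $\nu=0$ and $k\ge0$, the error is zero by the definition of $M^*$. Otherwise the limit has the unique minimizer $S_k\in(0,\infty)$. By convexity, all minimizers of $Q_{M^*+k}$ on $\mathbb R$ converge jointly in law to $S_k$.

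Finally, if $\mathbf u=\hat{\mathbf x}_{M^*+k}-\mathbf x_0$, then $s=\mathbf c\cdot\mathbf u/(\ell_NbN)$ is such a minimizer. The vector $\mathbf p=\mathbf u/(s\ell_N)$ satisfies Lemma 1(a), so $\|\mathbf u\|^2=(\alpha+o(1))Ns^2\ell_N^2$. This proves Theorem 4. ∎

## 5 Critical Exponents

In this section, limits in $k$ or $\nu$ are taken after $N\to\infty$. Campbell's formulas give
$$\mathbb EY(s)+\kappa s=Bs^{1+\bar\gamma},\qquad B=\kappa+\Theta\int_0^\infty r^\gamma\,\mathbb E\psi(r,Z)\,dr,\qquad\operatorname{Var}Y(s)\le Cs^{1+\bar\gamma}.\tag{9}$$
The function $\mathbb E\psi(r,Z)$ is $\psi_\xi(r,\tau)$ of [1]. For Basis Pursuit, replacing $Y$ by its mean and $W_k$ by $k$ turns (3) into the near-critical mean-field equation of that paper.

### 5.1 The error-prone side

Let $\nu=0$. As $k\to\infty$ we have $W_{-k}/k\to-1$. By (9) and monotonicity, $BS_{-k}^{1+\bar\gamma}/k\to1$ in probability. Hence
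$$\mathrm{MSE}(M^*-k)\sim\alpha\Big(\frac k{BN}\Big)^{2/(1+\bar\gamma)}.$$
The power law is therefore accurate once $k$ is a large constant, far inside the $\sqrt N$ window of [9, 10]. For fixed $k$, the error remains random in the limit.

### 5.2 Additive noise

For fixed $k$ and $\nu\to\infty$, (3) and (9) give $BS_k^{3+\bar\gamma}/\nu^2\to1$. Equivalently,
$$\mathrm{MSE}(M^*+k)\sim\alpha\,(\sigma_\zeta^2/B)^{2/(3+\bar\gamma)}.$$
For $k\ge0$ and $\nu\to0$, (3) gives $\nu^2/S_k^2\to W_k$. Equivalently,
$$\frac{\mathrm{MSE}(M^*+k)}{\alpha N\sigma_\zeta^2}\Longrightarrow\frac1{W_k}.$$

The known noise sensitivity $\alpha N/(M-\alpha N)$ [14, 15] has a pole at the threshold, and this formula describes how a finite sample cuts it off. The variable $W_0$ has density $\mathbb P(\chi_1^2>w)$ on $w>0$. So the limiting amplification at $M^*$ has infinite mean, and its law depends neither on the matrix entries, nor on the signal, nor on the choice between the two algorithms.

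### 5.3 Elastic Net

When $g>0$ and $\gamma>0$, the Poisson term is absent. Without noise, for $k\ge1$,
$$2\tau g\sqrt\alpha\;N\sqrt{\mathrm{MSE}(M^*-k)}\Longrightarrow|W_{-k}| .$$
Read backwards from $M^*-1$, the root mean squared error grows by iid $\chi^2_1$ steps. The exponent is $2$, where Table 3 of [1] lists $2/(1+\gamma)$. The difference comes from the quadratic term of (4).

| Algorithm and signal | Terms in (3) | $\mathrm{MSE}(M^*-1)$ | Exponent in $k/N$ | Exponent in $\sigma_\zeta^2$ |
|---|---|---|---|---|
| Basis Pursuit, or Elastic Net with $\gamma<0$ | $Y$ | $N^{-2/(1+\gamma)}$ | $2/(1+\gamma)$ | $2/(3+\gamma)$ |
| Elastic Net, $\gamma=0$ | $Y+\kappa s$ | $N^{-2}$ | $2$ | $2/3$ |
| Elastic Net, $\gamma>0$ | $\kappa s$ | $N^{-2}$ | $2$ | $2/3$ |

## 6 Conclusion and Summary of Results

Seen from the threshold of its own sample, the transition in sparse reconstruction has a scaling limit that resolves individual measurements. The whole limit process is universal over the matrix ensembles considered, and the critical exponents are its asymptotes. Its form depends on whether small signal entries or the curvature of the penalty limit the error.

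We have not treated correlated matrices, a positive regularization parameter, or Basis Pursuit with non-Gaussian entries and $\gamma>1$. In the last case only Lemma 5 is missing.

## Appendix A: The Cavity Argument

We prove Proposition 2. The exceptional events of Lemma 1 contribute $O(N^{-2})$ to sums over $m$, and we discard them. Write $\mathcal B$ for the old system. Write $(\mathbf p^+,\mathbf t^+;\mathbf z^+,\boldsymbol\mu^+)$ for the saddle point of the enlarged one, where $\mathbf t^+$ and $\boldsymbol\mu^+$ are the new coordinates.

### Step 1: The cavity function

The new coordinates are $o(\sqrt N)$ by Lemma 1. So $\hat{\mathbf p}$, $\mathbf p^+$ and their midpoint all satisfy Lemma 1(a) for $\mathcal B$, with $\mathbf c\cdot\mathbf p=bN$. All three have squared norm $\alpha N+o(N)$. The same reasoning applies to $\hat{\mathbf z}$ and $\mathbf z^+$ through Lemma 1(b). The parallelogram law gives a deterministic $r_N\to0$ with
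$$\|\mathbf p^+-\hat{\mathbf p}\|\le r_N\sqrt N,\qquad\|\mathbf z^+-\hat{\mathbf z}\|\le r_N\sqrt N .\tag{10}$$
We choose $r_N$ to work also when only one of the new rows or columns is added.

Define
$$R(\mathbf t,\boldsymbol\mu)=\min_{\mathbf p}\max_{\mathbf z}\Big\{\varphi(\mathbf p)-\mathbf z\cdot\mathbf H\mathbf p-\sum_i\mu_i\mathbf h_i\cdot(\mathbf p-\hat{\mathbf p})-\sum_at_a\mathbf k_a\cdot(\mathbf z-\hat{\mathbf z})\Big\}-\mathcal E .$$
Here $\mathbf p$ and $\mathbf z$ range over the balls in (10), with $\mathbf c\cdot\mathbf p=bN$ and $\varphi(\mathbf p)<\infty$. By the minimax theorem, $R$ is convex in $\mathbf t$ and concave in $\boldsymbol\mu$. Testing with $\hat{\mathbf p}$ or $\hat{\mathbf z}$ gives
$$R(0,\boldsymbol\mu)\le0\le R(\mathbf t,0).\tag{11}$$
Testing with $\mathbf p^+$ or $\mathbf z^+$ shows that $(\mathbf t^+,\boldsymbol\mu^+)$ is a saddle point, with value $\mathcal E^+-\mathcal E$, of
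$$\Lambda(\mathbf t,\boldsymbol\mu)=R(\mathbf t,\boldsymbol\mu)-\sqrt\alpha\sum_i\mu_iZ_i+\sum_a\big(\varphi_a(t_a)-t_aZ_a\big)-\sum_{i,a}\mu_iH_{ia}t_a .$$
The last sum involves only new rows and new columns, so it is $o_{\mathbb P}(1)$ on bounded sets.

As a function of the new entries $X_{ia}$, $R$ is concave in those of the rows and convex in those of the columns. Its Lipschitz constant is at most $r_N\|(\mathbf t,\boldsymbol\mu)\|$. Put $G=\mathbb E[R\mid\mathcal B]$. The Efron–Stein inequality with (1), and Jensen's inequality, give respectively
$$\operatorname{Var}(R\mid\mathcal B)\le Cr_N^2\|(\mathbf t,\boldsymbol\mu)\|^2,\qquad G(0,\boldsymbol\mu)\le G(\mathbf t,\boldsymbol\mu)\le G(\mathbf t,0).\tag{12}$$

The function $R$ does not involve the potentials of the new columns, so we may choose them while identifying $R$. Until the end of Step 4, give the new columns independent marks with the law of a free column. Then $\varphi_a(t)=w_at$ with $w_a=\tau U'(x_a)$. Put
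$$v_i=-\sqrt\alpha Z_i,\qquad v_a=Z_a-w_a,\qquad\mathbf y=(\mathbf t^+,\boldsymbol\mu^+).$$
Since $\Lambda(\mathbf t^+,0)\le\mathcal E^+-\mathcal E\le\Lambda(0,\boldsymbol\mu^+)$, (11) gives
$$|\mathcal E^+-\mathcal E|\le\|\mathbf v\|\,\|\mathbf y\| .\tag{13}$$

We shall use two conditionings.

- *Forward.* Given $\mathcal B$, the $v_j$ are independent with bounded fourth moments. Their laws tend to $\mathcal N(0,\alpha)$ for rows and to that of $Z-w$ for columns.
- *Backward.* Condition on the enlarged system up to permutations of its rows and of its free columns. This determines $\mathcal E^+$. The coordinates of $\mathbf y$ are then samples without replacement from the dual entries and the free primal entries. By Lemma 1 their second moments are bounded. Their laws tend to $\mathcal N(0,1/\alpha)$ for rows and to that of $Z-w$ for columns. We call these the *target laws*.

### Step 2: Proof of (i)

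Add one row, and put $\Delta=\mathcal E_{m+1}-\mathcal E_m\ge0$. The concave function $\Lambda(\mu)=R(\mu)+v\mu$ vanishes at $0$ and has maximum $\Delta$ at $\mu^+$. If $\mu^+>1$ and $\Delta<\epsilon$, then $0\le R(1)+v<\epsilon$. By (12) and the forward conditioning, this has conditional probability at most $C\epsilon+o(1)$.

Let $n^*$ be the supremum of $\sum_m\mathbb P(\mathcal E_{m+1}\in J)$ over unit intervals $J$. The backward conditioning gives
$$\mathbb P(\mathcal E_{m+1}\in J,\ \mu^+>1)\ge c_0\,\mathbb P(\mathcal E_{m+1}\in J).$$
At most $1+1/\epsilon$ values of $m$ have $\mathcal E_{m+1}\in J$ and $\Delta\ge\epsilon$. If $\mathcal E_{m+1}\in J$ and $\Delta<\epsilon<1$, then $\mathcal E_m$ lies in a fixed interval of length two. Therefore
$$c_0n^*\le1+1/\epsilon+(C\epsilon+o(1))(2n^*+1).$$
A small fixed $\epsilon$ gives the first bound.

For the second, (13) shows that $|v|\ge\Delta^{1/3}$ or $|\mu^+|\ge\Delta^{2/3}$. Use the forward conditioning in the first case and the backward one in the second. The sum is at most
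$$C\sum_m\mathbb E\big[(L+x-\mathcal E_m)^{-4/3};\mathcal E_m<x\big]+C\sum_m\mathbb E\big[(\mathcal E_{m+1}-x)^{-4/3};\mathcal E_{m+1}>x+L\big].$$
By the first bound, this is at most $CL^{-1/3}$.

### Step 3: The forward law of the new coordinates

Fix $K$, and let $\mathbb Q=\sum_m\mathbb P(\,\cdot\,,|\mathcal E_m|\le K)$. By (i), its total mass is bounded.

First, $\mathcal E^+$ is tight under $\mathbb Q$. The forward conditioning gives $\mathbb Q(\|\mathbf v\|>D)\le C/D^2$. If $\|\mathbf v\|\le D$ and $|\mathcal E^+|>K'\ge2K$, then $\|\mathbf y\|\ge|\mathcal E^+|/(2D)$ by (13). The backward conditioning and (i) for the enlarged system bound the mass of this event by $CD^2/K'$.

Next, let $\tilde y_j$ be the new coordinate when row or column $j$ is added alone. We claim that
$$\mathbb Q(|y_j-\tilde y_j|>\epsilon)\to0 .\tag{14}$$
By (10), the solutions with $j$ alone and with all additions differ by $o(\sqrt N)$. Exchanging $j$ with an old row, or an old free column, preserves $\mathcal E^+$ and the joint law of these two systems. Hence
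$$\mathbb P(|\mathcal E^+|\le K',\ |y_j-\tilde y_j|>\epsilon)\le o(1)\,\mathbb P(|\mathcal E^+|\le K').$$
Sum over $m$ and use (i) and tightness to obtain (14).

Now let $f$ be bounded and Lipschitz, with mean zero under the target law of $j$. Put $\bar f=\mathbb E[f(\tilde y_j)\mid\mathcal B]$. We claim that
$$\mathbb Q(|\bar f|>3\epsilon)\to0 .\tag{15}$$

To see this, add $r$ independent copies of $j$, with $r$ large. Given $\mathcal B$, the $\tilde y_1,\dots,\tilde y_r$ are iid. So if $|\bar f|>3\epsilon$, then with conditional probability at least $\frac12$ we have $\|\mathbf v\|^2\le Cr$ and $|r^{-1}\sum f(\tilde y_j)|>2\epsilon$. By (13) and (14), up to $\mathbb Q$-mass $o(1)$ this implies
$$\Big|\frac1r\sum_jf(y_j)\Big|>\epsilon,\qquad|\mathcal E^+|\le K+\sqrt{Cr}\,\|\mathbf y\| .$$
Under the backward conditioning, the inequalities of Hoeffding and Markov bound the probability of this event by
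$$\min\big\{2e^{-c_0r},\ Cr^2(|\mathcal E^+|-K)_+^{-2}\big\}.$$
Sum over $m$ using (i), whose constant does not depend on $r$. This gives
$$\limsup_N\mathbb Q(|\bar f|>3\epsilon)\le C(K+r)e^{-c_0r/2}.$$
Letting $r\to\infty$ proves (15).

### Step 4: Identification and proof of (ii)

By (14) and (15), we can remove a set of old systems of $\mathbb Q$-mass $o(1)$ so that, along every sequence of remaining systems, three things hold conditionally on $\mathcal B$:

- the conclusions of Step 1 hold with probability tending to one;
- each $\tilde y_j$ converges to its target law;
- $y_j-\tilde y_j\to0$ in probability.

It suffices to prove $\mathrm{err}_m\to0$ in conditional probability along such a sequence.

We first bound $G$. Fix $\mu_0>0$. For a single new row, the event $\tilde y_i>\mu_0$ has probability bounded below. On it, concavity gives $R(0,\mu_0\mathbf e_i)\ge-\mu_0v_i$. Since $v_i$ is tight, (12) shows that $G(0,\mu_0\mathbf e_i)$ is bounded below. The same holds at $-\mu_0\mathbf e_i$, so by concavity $G(0,\cdot)$ is locally bounded below. Likewise $G(\cdot,0)$ is locally bounded above. By (12), $G$ is locally bounded.

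Locally bounded convex-concave functions have locally uniformly convergent subsequences with locally Lipschitz limits. For such functions, pointwise convergence on a dense set is locally uniform [21, §35]. So along a subsequence $G\to G_\infty$, and by (12), $R\to G_\infty$ locally uniformly in probability.

For a single new column, every limit law of $(\tilde y_a,v_a)$ is carried by the graph of the subdifferential of the convex function $t\mapsto G_\infty(t\mathbf e_a,0)$. Its two marginals coincide. A law on a monotone graph with equal marginals is carried by the diagonal, so $\tilde y_a-v_a\to0$. In the same way, $\alpha\tilde y_i-v_i\to0$ for a new row. Both statements pass from $\tilde y_j$ to $y_j$.

The limit law of $\mathbf v$ has a positive density. Hence for almost every $\mathbf v$, the point $t_a=v_a$, $\mu_i=v_i/\alpha$ is a saddle point of $G_\infty-\sum_a v_at_a+\sum_i v_i\mu_i$. Thus $\nabla G_\infty=(\mathbf t,-\alpha\boldsymbol\mu)$ almost everywhere. Since $G_\infty(0,0)=0$,
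$$G_\infty(\mathbf t,\boldsymbol\mu)=\frac12\|\mathbf t\|^2-\frac\alpha2\|\boldsymbol\mu\|^2 .$$
This limit does not depend on the subsequence.

Finally, restore the given potentials of the new columns. On bounded sets, $\Lambda$ is within $o_{\mathbb P}(1)$ of
$$\sum_a\Big(\frac{t_a^2}2-Z_at_a+\varphi_a(t_a)\Big)-\sum_i\Big(\frac\alpha2\mu_i^2+\sqrt\alpha Z_i\mu_i\Big).$$
This function is strongly convex-concave with tight coefficients. So, with high probability, a saddle point of $\Lambda$ on a large box is interior, and hence global. The two saddle values then differ by $o_{\mathbb P}(1)$, which is (ii). ∎

## Appendix B: Rigidity via Gaussian Comparison

We prove Lemma 1. The splitting into large and bounded coordinates follows Oymak and Tropp [7]. We use two published facts.

First, outside an exponentially small event, the $m$ singular values of $\mathbf H$, and those of its regular part, lie in $[c_0,C]$ [22].

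Second, we use Gordon's inequality [23, 24]. Let $\mathbf A$ have iid $\mathcal N(0,1/N)$ entries, and let $\mathbf Z,\mathbf Z'$ be independent standard normal vectors. For compact $\mathcal T$ and closed $\mathcal K$,
$$\mathbb P(\exists\mathbf w\in\mathcal T:\mathbf A\mathbf w\in\mathcal K)\le2\,\mathbb P\Big(\exists\mathbf w\in\mathcal T:\operatorname{dist}\Big(\frac{\|\mathbf w\|}{\sqrt N}\mathbf Z,\mathcal K\Big)\le\frac{\mathbf Z'\cdot\mathbf w}{\sqrt N}\Big).\tag{16}$$

**Claim.** *For each $\epsilon>0$ there is $\delta>0$ such that, for $|m-\alpha N|\le\delta N$, the following hold with probability $1-O(N^{-4})$.*

*(a′) If $\|\mathbf p\|^2=\alpha N$, $\varphi^{\rm reg}(\mathbf p)\le\delta N$ and $\|\mathbf H\mathbf p\|\le\delta\sqrt N$, then the empirical law in (a) is within $\epsilon$ of its limit.*

*(b′) If $-\delta\le\omega\le1$ and the regular coordinates of $\mathbf H^T\mathbf z+\omega\mathbf c$ are within $\delta\sqrt N$ of $\prod_a I_a$, then $\omega\le\epsilon$ and the empirical law in (b) is within $\epsilon$ of its limit.*

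*Reduction to the Gaussian case.* Condition on the marks. With probability $1-O(N^{-4})$, their empirical law and first eight moments are close to the limits. Round $\omega$ to a finite grid. Both assertions then say that no $\mathbf w$ in a deterministic bad set, contained in the ball of radius $C\sqrt N$, has $\operatorname{dist}(\mathbf A\mathbf w,\prod_jJ_j)\le C\delta\sqrt N$. In (a′), $\mathbf A=\mathbf H$ and $J_j=\{0\}$. In (b′), $\mathbf A$ is the transposed regular part and $J_j=I_j-\omega c_j$.

Choose constants in the order $\epsilon\gg\delta_1\gg\delta\gg1/D$. Write $\mathbf w=\mathbf w^\flat+\mathbf w^\sharp$, where $\mathbf w^\sharp$ keeps the entries exceeding $D$ in modulus. There are at most $CN/D^2$ of them. The possible supports of $\mathbf w^\sharp$, together with $\delta\sqrt N$-nets on each, give $e^{\beta_DN}$ choices, where $\beta_D\to0$ as $D\to\infty$.

Fix one choice, and let $\mathbf n$ be $\mathbf A$ times the net point. Let $\mathcal T$ be the closure of the set of corresponding $\mathbf w^\flat$. Put
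$$\Xi=\min_{\mathbf w^\flat\in\mathcal T}\sum_j\min\big\{1,\operatorname{dist}\big((\mathbf A\mathbf w^\flat)_j+n_j,J_j\big)\big\}.$$
A violation of the Claim gives $\Xi\le C\delta N$ for some choice. Changing a row of $\mathbf A$ changes $\Xi$ by at most one. By McDiarmid's inequality and a union bound, it therefore suffices to show $\mathbb E\Xi\ge(\delta_1-o(1))N$, uniformly over the choices.

We may replace the columns of $\mathbf A$ outside the chosen support by Gaussian ones, at a cost $o(N)$ in $\mathbb E\Xi$. To see this, replace $\mathcal T$ by a net of size $e^{O(N)}$, mollify the summands, and use a soft minimum at a fixed low temperature. These changes cost an arbitrarily small multiple of $N$. Since $\|\mathbf w^\flat\|_\infty\le D$, the third derivative in each $X_{ia}$ is now $O(N^{-3/2})$. Lindeberg's replacement [25] thus costs $O(\sqrt N)$ in total.

*The Gaussian case.* We show that $\mathbb P(\Xi\le\delta_1N)\to0$. Given $\mathbf n$, apply (16) with
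$$\mathcal K=\Big\{\mathbf y:\sum_j\min\{1,\operatorname{dist}(y_j+n_j,J_j)\}\le\delta_1N\Big\}.$$
For $\mathbf y\in\mathcal K$, all but $\sqrt{\delta_1}N$ of these distances are at most $\sqrt{\delta_1}$. The $n_j$ are independent and centered with bounded moments. Their variance is $\upsilon=\|\mathbf w^\sharp\|^2/N+O(\delta)$.

Put $\beta=\|\mathbf w^\flat\|/\sqrt N$, and let $\vartheta$ denote terms that are small with $\delta_1$, $\delta$ and $1/D$. Discard the $\sqrt{\delta_1}N$ indices by Cauchy–Schwarz and apply the law of large numbers. Up to probability $o(1)$, the event on the right of (16) gives a bad $\mathbf w$ with
$$\Big(\frac1N\sum_j\mathbb E\operatorname{dist}(\beta Z+n_j,J_j)^2\Big)^{1/2}\le\frac{\mathbf Z'\cdot\mathbf w^\flat}N+\vartheta .\tag{17}$$

In case (a′), the left side is $\alpha+\vartheta$. Also $|\mathbf Z'\cdot\mathbf p^\sharp|\le\vartheta N$, by sparsity. Let $\mathbf P$ be $\mathbf Z'$ minus its projection onto $\prod_aI_a$, taking $I_a=\{0\}$ for exceptional columns. Then
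$$\mathbf P\cdot\mathbf p\ge\mathbf Z'\cdot\mathbf p-\varphi^{\rm reg}(\mathbf p)\ge(\alpha-\vartheta)N,\qquad\|\mathbf P\|^2=(\alpha+\vartheta)N .$$
So $\|\mathbf p-\mathbf P\|^2\le\vartheta N$, and $\mathbf p$ is not bad.

In case (b′), expand the square on columns with $x_a\ne0$ and use Jensen's inequality on the others. The right side of (17) is at most $\sqrt\alpha\,\beta+\vartheta$, so
$$\beta^2\big(A_2(\tau/\beta)-\alpha\big)+\rho\upsilon+2b\omega\le\vartheta .$$
The first term extends continuously to $\beta=0$, is nonnegative, and vanishes only at $\beta=1$. Hence $\beta-1$, $\upsilon$ and $\omega$ are small. Moreover (17) is then a near-equality in the Cauchy–Schwarz inequality, so $\|\mathbf z-\mathbf Z'/\sqrt\alpha\|^2\le\vartheta N$. Again the vector is not bad. This proves the Claim, and with it (a) and (b).

If $m=\lfloor\alpha'N\rfloor$, the same inequalities are contradictory for every $\mathbf p$ when $\alpha'>\alpha$, and for every $(\mathbf z,\omega)$ when $\alpha'<\alpha$. In those cases the hypotheses of (a′), respectively (b′), cannot be met for small $\delta$.

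*Proof of (c) and (d).* Suppose first that no column is exceptional. By (a′), there is $\delta_0>0$ such that $\varphi(\mathbf p)\ge\delta_0|\mathbf c\cdot\mathbf p|$ for all kernel vectors with $\mathbf c\cdot\mathbf p\le0$. If $-\delta_0\le\omega\le\mathcal E/(bN)$, homogeneity then gives $\varphi(\mathbf p)\ge\omega\,\mathbf c\cdot\mathbf p$ on the whole kernel. By the minimax theorem, $\mathbf H^T\mathbf z+\omega\mathbf c\in\prod_aI_a$ for some $\mathbf z$.

Thus (b′) gives $\mathcal E\le o(N)$. The same argument gives (d) for $\alpha'$ slightly below $\alpha$, and monotonicity in $m$ extends it to smaller $\alpha'$. For $\alpha'>\alpha$, (d) follows from the nonexistence of $\mathbf p$, since feasible vectors have norm at least $c_0\sqrt N$.

The bound $\mathcal E\le o(N)$ persists with exceptional columns. Set the unconstrained exceptional coordinates to zero, and cancel the fixed ones by a regular vector of norm $O(1)$. Restore $\mathbf c\cdot\mathbf p=bN$ by rescaling the regular solution. The cost is $O(\sqrt N)$.

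Exceptional potentials contribute $O(1+\|\mathbf p\|)$. So (a) applies to every feasible $\mathbf p$ with $\varphi(\mathbf p)\le o(N)$. Such vectors have squared norm $\alpha N+o(N)$, and $\varphi(\mathbf p)/N\to\tau\,\mathbb EU'(x_0;P)=-\tau A_2'(\tau)/2=0$. Hence the minimum is attained and $\mathcal E=o(N)$.

Linear programming duality now gives a saddle point and a multiplier $\omega$ with $\mathbf H^T\hat{\mathbf z}+\omega\mathbf c\in\partial\varphi(\hat{\mathbf p})$. The singular value bound gives $\|\hat{\mathbf z}\|\le C(1+|\omega|)\sqrt N$. Pairing with $\hat{\mathbf p}$ yields
$$\omega bN=\varphi^{\rm reg}(\hat{\mathbf p})+O\big((1+|\omega|)\sqrt N\big).$$
So $\omega=o(1)$, and $\hat{\mathbf z}$ satisfies the hypothesis of (b). ∎
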